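\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Systems with variable delays: a short proof of a BIBO\\
stability criterion, and a corrected $L_2$ criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bonnet and Partington gave conditions for a retarded system with time-varying
delays to inherit BIBO or $L_2$ stability from a system with fixed delays. We
derive their BIBO criterion, with unchanged constants, from one small-gain
inequality. The same inequality bounds the $L_2$ norm of the state by those of the
input and its derivative. It does so under the analogous condition if each state
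delay stays on one side of its nominal value, and with an extra factor $\sqrt2$
otherwise. Our $L_2$ condition is more restrictive than the one they state, and two
counterexamples show that the stated one is not sufficient.
\end{abstract}

\section{Introduction and notation}

A system that is stable for fixed delays may lose its stability when the delays are
allowed to move, and it is useful to have explicit limits on how far they may do so
(see \cite{F14} for background). Fridman and Gil' \cite{FG} found such limits for
systems without inputs. Bonnet and Partington \cite{BP} extended their method to
input--output systems with pointwise, distributed and input delays, with no
restriction on the rate of variation. Their main result, \cite[Theorem~3.1]{BP},
concerns retarded systems and has a BIBO part and an $L_2$ part. (We refer
throughout to the arXiv version. The subject is pursued in the thesis \cite{Al}, of
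which we have seen only a summary.)

The proof in \cite{BP} splits the state $x$ into a nominal response and an error,
finds the equation of the error, and uses four gains to obtain coupled inequalities
for $\dot x$ and $x$. These are solved in turn, each under its own smallness
condition, and the calculation is done once for each norm. Here we regard $x$
itself as the response of the fixed-delay system to a forcing term $w$, and we
estimate only $w$. There is then no splitting and no elimination, and one
inequality serves for both norms. We work on finite intervals, so the norm being
estimated is known to be finite, a point not addressed in \cite{BP}.

The tools are classical. The small-gain argument with truncated norms is that of
Zames \cite{Z}. Taking the forcing term of a model equation as the unknown is the
idea of Azbelev's $W$-transform \cite{AS}; see also \cite{BB} for finite-interval
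estimates with variable delays. Treating the variation of a delay as an integral
operator acting on $\dot x$ is standard \cite{KL,FS,FG}, and so is the bound for
this operator in Lemma~\ref{lem}; its constant $\sqrt2$ was improved by Shustin and
Fridman \cite{SF}. What we add is the shorter route to the theorem, and the
correction of its $L_2$ part.

We prove the BIBO part as stated in \cite{BP}. We do not prove the $L_2$ part as
stated, because it is false: a gain is missing from one of its conditions, and one
of its estimates holds only for delays on one side of their nominal values. We
prove the statement obtained by repairing these two points, together with a version
for two-sided variations, and we show that neither repair can be omitted.

Section~\ref{sec:class} describes the systems, and Section~\ref{sec:stab} contains
the whole proof and a brief extension to neutral systems. The counterexamples,
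which the proof does not use, are in Section~\ref{sec:ex}.

\subsection*{Notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix
norm. For $p\in\{2,\infty\}$, the norms of $L_p(0,\infty)$ and $L_p(0,T)$ are
$\|\cdot\|_p$ and $\|\cdot\|_{p,T}$. States and inputs vanish for $t\le0$. An input
$u$ is a Borel function, and $\|u\|_\infty$ is its true supremum, since a delayed
argument may be constant on an interval. By $\dot u\in L_2$ we mean that $u$ is
locally absolutely continuous on $\RR$ with derivative in $L_2$.

\section{The class of systems studied}\label{sec:class}

The retarded system of \cite{BP}, with state $x(t)\in\CC^n$, is
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+\sum_{j=1}^J A_jx(t-\tau_j(t))
+\int_0^{\delta(t)}h(\theta)x(t-\theta)\,d\theta+f(t),\qquad(t>0),
\end{equation}
where the input enters through
\[
f(t)=Bu(t)+\sum_{k=1}^K B_ku(t-\sigma_k(t)).
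\]
The scalar function $h$ is continuous, and the delays are measurable and satisfy
\[
|\tau_j(t)-h_j|\le\mu_j\le h_j,\qquad
|\delta(t)-D|\le\epsilon\le D,\qquad
|\sigma_k(t)-T_k|\le\nu_k\le T_k .
\]
We call the state delays \emph{one-sided} if none of the functions $\tau_j-h_j$ and
$\delta-D$ changes sign. Solutions are locally absolutely continuous and satisfy
the equation almost everywhere. For locally integrable $f$, the usual Picard
iteration gives exactly one solution.

The \emph{nominal system} is
\begin{equation}\label{eq:nom}
\dot z(t)=Az(t)+\sum_{j=1}^J A_jz(t-h_j)
+\int_0^{D}h(\theta)z(t-\theta)\,d\theta+w(t),\qquad(t>0).
\end{equation}
Let $M_p$ and $M_p^d$ be its $L_p$ gains from $w$ to $z$ and from $w$ to $\dot z$.
The conditions below, like those of \cite{BP}, are inequalities in these two gains,
which are understood to be finite for the value of $p$ in question. Replacing $w$
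by zero after time $T$ does not change $z$ on $[0,T]$, so
\begin{equation}\label{eq:gain}
\|z\|_{p,T}\le M_p\|w\|_{p,T},\qquad\|\dot z\|_{p,T}\le M_p^d\|w\|_{p,T}.
\end{equation}
Finally, with $\|h\|_\infty$ the maximum of $|h|$ on $[D-\epsilon,D+\epsilon]$, put
\[
a=\sum_{j=1}^J\mu_j\|A_j\|,\qquad b=\epsilon\|h\|_\infty,\qquad
\beta=\|B\|+\sum_{k=1}^K\|B_k\|.
\]

\section{Stability analysis}\label{sec:stab}

\subsection{The case of retarded systems}

\begin{lemma}\label{lem}
Let $\tau$ be measurable with $|\tau(t)-r|\le\mu\le r$. For $g\in L_p(0,T)$,
extended by zero to $t\le0$, put
\[
Sg(t)=\left|\int_r^{\tau(t)}|g(t-\theta)|\,d\theta\right|.
\]
Then $\|Sg\|_{p,T}\le\kappa\mu\|g\|_{p,T}$, where $\kappa=1$ if $p=\infty$ or
$\tau-r$ does not change sign, and $\kappa=\sqrt2$ otherwise.
\end{lemma}

\begin{proof}
The interval of integration has length at most $\mu$, which settles the case
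$p=\infty$. For $p=2$, it lies in a fixed interval $W\subset[0,\infty)$ of length
$\kappa^2\mu$. The Cauchy--Schwarz inequality gives
$Sg(t)^2\le\mu\int_W|g(t-\theta)|^2\,d\theta$, and we integrate over $0<t<T$.
\end{proof}

\begin{theorem}\label{thm}
1) If $q:=aM_\infty^d+bM_\infty<1$, then (\ref{eq:sys}) is BIBO-stable, and
\[
\|x\|_\infty\le\frac{M_\infty}{1-q}\,\beta\|u\|_\infty .
\]
2) Let $\kappa=1$ if the state delays are one-sided, and $\kappa=\sqrt2$ otherwise.
If $q:=\kappa(aM_2^d+bM_2)<1$, then, whenever $u,\dot u\in L_2$,
\[
\|x\|_2\le\frac{M_2}{1-q}
\Big(\beta\|u\|_2+\sqrt2\sum_{k=1}^K\nu_k\|B_k\|\,\|\dot u\|_2\Big).
\]
\end{theorem}

\begin{proof}
Take $p=\infty$ and $\kappa=1$ in part 1), and $p=2$ in part 2). In the first case
$\|f\|_\infty\le\beta\|u\|_\infty$. In the second,
$|u(t-\sigma_k(t))|\le|u(t-T_k)|+S\dot u(t)$, with $S$ formed from $\sigma_k$ and
$T_k$, so by the lemma $\|f\|_2$ is at most the expression in parentheses. It is
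therefore enough to show that $\|x\|_p\le M_p\|f\|_p/(1-q)$.

Since $x(t-\tau_j(t))-x(t-h_j)=-\int_{h_j}^{\tau_j(t)}\dot x(t-\theta)\,d\theta$,
equation (\ref{eq:sys}) says that $x$ is the solution of the nominal system
(\ref{eq:nom}) with
\[
w(t)=f(t)-\sum_{j=1}^JA_j\int_{h_j}^{\tau_j(t)}\dot x(t-\theta)\,d\theta
+\int_D^{\delta(t)}h(\theta)x(t-\theta)\,d\theta .
\]
As $x$ is continuous, $w-f$ and $\dot x-f$ are bounded on $(0,T)$, so $w$ and
$\dot x$ lie in $L_p(0,T)$. The lemma and (\ref{eq:gain}) give
\begin{equation}\label{eq:key}
\|w\|_{p,T}\le\|f\|_p+\kappa a\|\dot x\|_{p,T}+\kappa b\|x\|_{p,T}
\le\|f\|_p+q\|w\|_{p,T}.
\end{equation}
Hence $\|x\|_{p,T}\le M_p\|w\|_{p,T}\le M_p\|f\|_p/(1-q)$, and we let $T\to\infty$.
\end{proof}

\begin{remark}
The BIBO conditions in \cite[Theorem~3.1]{BP} are
\[
M:=aM_\infty^d<1\qquad\hbox{and}\qquad bM_\infty\Big(\frac{M}{1-M}+1\Big)<1 .
\]
The factor in parentheses equals $1/(1-M)$, so together they say exactly that
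$aM^d_\infty+bM_\infty<1$. Thus part 1) gives the first part of that theorem in
full.
\end{remark}

\begin{remark}\label{rem:L2}
The $L_2$ conditions stated in \cite[Theorem~3.1]{BP} are
\begin{equation}\label{eq:printed}
M':=aM_2^d<1\qquad\hbox{and}\qquad bM_2\Big(\frac{a}{1-M'}+1\Big)<1 .
\end{equation}
They differ from ours for two reasons.

(i) In the estimate of $\|\dot x\|_2$ in \cite{BP}, the term $b\|x\|_2$ should be
multiplied by $M_2^d$, as its counterpart in the BIBO proof is by $M_\infty^d$.
This changes the numerator $a$ in (\ref{eq:printed}) to $M'$, and the conditions
become $aM_2^d+bM_2<1$.

(ii) The $L_2$ estimate of $x(t-\tau_j(t))-x(t-h_j)$ in \cite{BP} integrates only
over $[t-h_j-\mu_j,\,t-h_j]$, and so presumes that $\tau_j\ge h_j$.

Part 2) with $\kappa=1$ therefore contains what that argument yields once it is
corrected. For one-sided state delays with $a=0$ or $b=0$, our condition is
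identical to (\ref{eq:printed}).
\end{remark}

\begin{remark}
If the input delays are constant, then $\|f\|_2\le\beta\|u\|_2$, and part 2) needs
no assumption on $\dot u$, as observed in \cite[Remark~3.1]{BP}. For variable input
delays one may also allow $u$ to jump at $0$, with $\dot u$ its derivative on
$(0,\infty)$. This adds at most $\sum_k\sqrt{2\nu_k}\,\|B_k\|\,|u(0+)|$ to the bound
for $\|f\|_2$, and the gain remains finite because
$|u(0+)|^2\le2\|u\|_2\|\dot u\|_2$.
\end{remark}

\subsection{The case of neutral systems}

Now add $\sum_\ell A_{-\ell}\dot x(t-\gamma_\ell(t))$ to the left-hand side of
(\ref{eq:sys}), and $\sum_\ell A_{-\ell}\dot z(t-H_\ell)$ to that of
(\ref{eq:nom}), where the delays are measurable and nonnegative and
$\alpha:=\sum_\ell\|A_{-\ell}\|<1$. The gains refer to the new nominal system. So
that the new terms are defined almost everywhere, we assume that null sets have
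null preimages under each map $t\mapsto t-\gamma_\ell(t)$.

\begin{proposition}
Under these assumptions, if $q:=(a+2\alpha)M_\infty^d+bM_\infty<1$, then every
locally Lipschitz solution satisfies
$\|x\|_\infty\le M_\infty\beta\|u\|_\infty/(1-q)$.
\end{proposition}

\begin{proof}
The function $w$ acquires the term
$\sum_\ell A_{-\ell}[\dot x(t-H_\ell)-\dot x(t-\gamma_\ell(t))]$, whose norm on
$(0,T)$ is at most $2\alpha\|\dot x\|_{\infty,T}<\infty$. As in (\ref{eq:key}) we
get $\|w\|_{\infty,T}\le\|f\|_\infty+q\|w\|_{\infty,T}$, and we conclude as before.
\end{proof}

For $b=0$ this is the condition of \cite[Theorem~3.2]{BP}. The term $bM_\infty$ does
not appear there, but it cannot be left out. Indeed
$\dot x(t)=-2x(t)+\int_0^\delta x(t-\theta)\,d\theta+u(t)$ has $a=\alpha=0$ and is
stable for $\delta=D=1$, yet it has a pole at $0$ for $\delta=2$.

\section{Examples}\label{sec:ex}

We give two retarded systems that have a stable nominal system and satisfy
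(\ref{eq:printed}), but have no finite $L_2$ gain from $(u,\dot u)$ to $x$. They
correspond to points (i) and (ii) of Remark~\ref{rem:L2}. We use the fact that the
$L_2$ gain of a time-invariant system is the supremum norm of its transfer function
on the right half-plane.

In both examples $f=u$ and the delays are smooth, and it suffices to find a nonzero
smooth periodic solution $x_0$ of the unforced equation on $\RR$. To see this, take
a smooth $\chi$ with $\chi=0$ for $t\le0$ and $\chi=1$ for $t\ge1$, put
$x=\chi x_0$, and define $u$ by (\ref{eq:sys}). Then $u$ is smooth with compact
support in $[0,\infty)$, whereas $x\notin L_2$.

\subsection{Constant delays}

Let $\lambda=1/100$, $r=5\pi/6$ and $\tau=7\pi/6$. For $d>0$ write
\[
\phi_d(s)=ie^{-sd}+\int_0^de^{-s\theta}\,d\theta .
\]
Then $\phi_d(i)=2ie^{-id}-i$, so $\phi_r(i)-\phi_\tau(i)=2$. Consider the scalar
system
\[
\dot x(t)=\big(i+\lambda\phi_\tau(i)\big)x(t)-i\lambda x(t-\tau)
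-\lambda\int_0^\tau x(t-\theta)\,d\theta+u(t),
\]
which has the unforced solution $x_0(t)=e^{it}$. Take $h_1=D=r$ and
$\mu_1=\epsilon=\pi/3$. The state delays are one-sided, and $a=b=\pi/300<0.0105$.

The nominal transfer function is $1/\Delta(s)$, where
\[
\Delta(s)=s-i+2\lambda+\lambda\big(\phi_r(s)-\phi_r(i)\big).
\]
On the closed right half-plane we have $|\phi_r'|\le r+r^2/2<7$ and
$|s-i+2\lambda|\ge\max(|s-i|,2\lambda)$. Hence
$|\Delta(s)|\ge(1-7\lambda)|s-i+2\lambda|$ there. Since $|s|\le|s-i|+1$, we obtain
\[
M_2\le\frac1{2\lambda(1-7\lambda)}<55,\qquad
M_2^d\le\frac{1+2\lambda}{2\lambda(1-7\lambda)}<55 .
\]
Thus $M'<0.6$ and $bM_2\big(a/(1-M')+1\big)<0.6\times1.03<1$, so
(\ref{eq:printed}) holds. Identifying $\CC$ with $\RR^2$ gives an example with real
coefficients.

\subsection{A delay varying on both sides of its nominal value}

Here there is no distributed delay, so (\ref{eq:printed}) reduces to $aM_2^d<1$. We
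first find a smooth delay $\tau(t)\in(0,\pi)$ and constants $c>0$ and $\rho>\pi/2$
for which
\begin{equation}\label{eq:osc}
\ddot y+c\dot y+y=\frac c\rho\,Ey,\qquad Ey(t):=y(t-\tau(t))-y(t-\pi/2),
\end{equation}
has a nonzero periodic solution.

Take $\tau(t)=\frac\pi2\big(1+\tanh(R\sin2t)\big)$. Then $E$ is a bounded operator
on the continuous $2\pi$-periodic functions with the supremum norm. On this space
let $Q_c$ multiply the $k$th Fourier coefficient by $c/(1-k^2+ick)$, so that
(\ref{eq:osc}) reads $Q_cEy=\rho y$. Let $Q_0$ agree with $Q_c$ for $k=\pm1$, that
is, $Q_0\cos=\sin$ and $Q_0\sin=-\cos$, and let it annihilate the other harmonics.
Then
\[
\|Q_c-Q_0\|\le c\sum_{k\ne\pm1}|1-k^2|^{-1}\longrightarrow0\qquad(c\to0).
\]

The range of $Q_0E$ lies in $V=\operatorname{span}(\cos,\sin)$, so its nonzero
spectrum, with algebraic multiplicities, is that of its restriction to $V$. For
$y\in V$ we have $y(t-\pi)=-y(t)$. Therefore $y(t-\tau(t))\to-\sgn(\sin2t)\,y(t)$
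boundedly and almost everywhere as $R\to\infty$. The first harmonics of
$\sgn(\sin2t)\cos t$ and $\sgn(\sin2t)\sin t$ are $\frac2\pi\sin t$ and
$\frac2\pi\cos t$ respectively. It follows that
\[
Q_0E\cos\to\Big(1+\frac2\pi\Big)\cos,\qquad
Q_0E\sin\to\Big(1-\frac2\pi\Big)\sin .
\]
Since $1+2/\pi>1.6>\pi/2$, we can fix $R$ so that $Q_0E$ has an algebraically simple
real eigenvalue greater than $\pi/2$.

We now use a standard perturbation fact \cite[Chap.~IV, \S3.5]{K}: a small disc
centred at an isolated, algebraically simple eigenvalue of a bounded operator
contains exactly one eigenvalue of every operator sufficiently close to it in norm.
For $Q_cE$, with $c$ small, this eigenvalue $\rho$ is real, because $Q_cE$ commutes
with complex conjugation. If the disc is small enough, then $\rho>\pi/2$. Fix such
a $c$. An eigenfunction $y$ solves (\ref{eq:osc}), and is smooth by repeated use of
that equation.

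For $N\ge1$, the function $x_0=(y,\dot y/N)^T$ is then an unforced solution of
(\ref{eq:sys}) with $h=0$ and
\[
A=\begin{pmatrix}0&N\\-1/N&-c\end{pmatrix},\qquad
A_1=-A_2=\frac{c}{\rho N}\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
\tau_1=\tau,\quad\tau_2=\frac\pi2 .
\]
Take $h_1=h_2=\mu_1=\pi/2$ and $\mu_2=1/N$, so that $a=(\pi/2+1/N)\,c/(\rho N)$. The
delayed terms cancel in the nominal system, which is stable, with transfer function
\[
(sI-A)^{-1}=\frac1{s^2+cs+1}\begin{pmatrix}s+c&N\\-1/N&s\end{pmatrix}.
\]
The supremum of $|s/(s^2+cs+1)|$ on the right half-plane is $1/c$. Hence
$M_2^d=N/c+O(1)$ as $N\to\infty$, and $aM_2^d\to\pi/(2\rho)<1$. So
(\ref{eq:printed}) holds for large $N$. In particular, the factor $\kappa=\sqrt2$ in
Theorem~\ref{thm}, which we do not claim is optimal, cannot be replaced by $1$.

\end{document}
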